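# Sharp Error Bounds for Ensemble Kalman Inversion: The Karhunen–Loève Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous time ensemble Kalman inversion, without perturbed observations, for linear problems with noisy data and a truth drawn from a Gaussian prior. As in the experiments of Schillings and Stuart, each initial particle is one Karhunen–Loève mode with a Gaussian amplitude. For problems of effective dimension $d$, we show that the worst-case loss against the Bayes risk has order $d^2$ for the squared error and $d^{1/2}$ for the squared mapped residual. The lower bounds hold simultaneously for all ensemble sizes and stopping times. The upper bounds hold for all sufficiently large ensembles, at an explicit time.

We also treat an elliptic test problem with $K$ equispaced observations, at least $3(K+1)$ particles and noise variance at most $K^{-5}$. For the prior covariance $10(-\Delta)^{-1}$, the squared error has order $K^{-1/2}$ under the discrepancy principle and $K^{-16/17}$ at the best stopping time, while the Bayes risk has order $K^{-1}$. For $10(-\Delta)^{-\alpha}$ with $1/2<\alpha<\sqrt3-1$, the error under the discrepancy principle diverges. All bounds are in probability.

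**AMS Subject Classifications:** 65N21, 62F15, 65N75

## 1. Introduction

The ensemble Kalman filter [6] replaces the covariance in the Kalman update by the empirical covariance of a set of particles. Iglesias, Law and Stuart [8] developed this idea into a general derivative-free solver for inverse problems. Schillings and Stuart analysed its continuous time limit for linear problems, first with exact data [11] and then with noisy data [12]. The second paper establishes well-posedness, ensemble collapse and convergence of the misfit. It proposes stopping by a discrepancy principle, supports this by experiments with an ensemble built from the Karhunen–Loève (KL) expansion of the prior, and leaves optimality open. Our purpose is to determine how accurate the method can be with that ensemble, whichever stopping rule is used.

The obstruction that we find has a simple origin. Each particle carries one KL mode, multiplied by one standard normal amplitude, so adding particles does not average the amplitudes. Among $m$ amplitudes the smallest has order $1/m$, and the ensemble treats the corresponding mode as almost known. If the data disagree, one of two things happens. The flow may take a long time to correct the mode, and fit the noise in other modes meanwhile. Or it may explain the data by a large multiple of a different mode.

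Most of the existing error analysis concerns ensembles whose covariance approximates that of the prior. Al-Ghattas and Sanz-Alonso [1] give non-asymptotic bounds for independent prior draws. Parzer and Scherzer [10] prove order optimality of a square-root variant, stopped by the discrepancy principle, for low-rank approximations that converge to the prior covariance. Tienstra and Reich [14] study early stopping of the ensemble Kalman–Bucy filter under random noise. These results do not cover the KL ensemble with Gaussian amplitudes, whose rescaled covariance has a random limit.

For arbitrary ensembles the flow was solved explicitly by Bungert and Wacker [4]. Harris and Schillings [7] use this solution to compute and optimise the limiting Tikhonov objective over ensembles built from prior eigenvectors. Their lower bound, like the best approximation bound of [8, Corollary 2.3], reflects the restriction to the span of the ensemble. Our lower bounds persist as this span becomes dense. To our knowledge, no matching bounds for the KL ensemble have been given before.

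We now specify the problem. Let $\mathcal X$ be a separable Hilbert space and $A\in\mathcal L(\mathcal X,\mathbb R^K)$, and let
$$y^\dagger=Au^\dagger+\eta^\dagger,\qquad u^\dagger\sim\mathcal N(0,C_0),\qquad \eta^\dagger\sim\mathcal N(0,\Gamma),$$
with $\Gamma$ positive definite. The trace-class operator $C_0$ has an orthonormal eigenbasis $z_j$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The *KL ensemble* of [12, Section 4] is
$$u^{(j)}(0)=\sqrt{\lambda_j}\,\zeta_jz_j,\qquad \zeta_j\sim\mathcal N(0,1),\qquad j=1,\dots,J. \tag{1}$$
The truth, the noise and the $\zeta_j$ are independent. For comparison we also use the *sign ensemble*, in which the $\zeta_j$ are independent uniform signs.

We write $r(t)=\bar u(t)-u^\dagger$ for the residual of the ensemble mean, and $\|\cdot\|_\Gamma=|\Gamma^{-1/2}\cdot|$. The benchmark is the posterior mean $u_{\rm B}$, whose risks are
$$\mathcal R=\mathbb E\|u_{\rm B}-u^\dagger\|^2,\qquad d=\mathbb E\|A(u_{\rm B}-u^\dagger)\|_\Gamma^2=\operatorname{tr}\Sigma(I+\Sigma)^{-1},$$
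where $\Sigma=\Gamma^{-1/2}AC_0A^*\Gamma^{-1/2}$. The number $d\le K$ is the effective dimension of the problem.

Section 2 expresses the ensemble mean as an average of constrained Tikhonov solutions. In Section 3 we show that, for $d\ge1$, a sufficiently large KL ensemble achieves $\|r\|^2=O(d^2\mathcal R)$ and $\|Ar\|_\Gamma^2=O(d^{3/2})$ in probability at an explicit time. For each bound we then construct problems on which no choice of $J$ and $t$ does better. Section 4 gives exact rates for the elliptic problem of [12], with a large ensemble and small noise. We conclude in Section 5.

## 2. Ensemble Kalman Inversion and its Representation by Weights

We consider the flow studied in [12],
$$\frac{\mathrm du^{(j)}}{\mathrm dt}=-C(u)A^*\Gamma^{-1}(Au^{(j)}-y^\dagger),\qquad C(u)=\frac1J\sum_{j=1}^J(u^{(j)}-\bar u)\otimes(u^{(j)}-\bar u).$$
It has a unique global solution for every initial ensemble [12, Theorem 3.1].

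Write $u^\dagger=\sum_j\sqrt{\lambda_j}\,\xi_jz_j$, $y=\Gamma^{-1/2}y^\dagger$ and $\eta=\Gamma^{-1/2}\eta^\dagger$. Let $B:\ell^2\to\mathbb R^K$ have columns $v_j=\sqrt{\lambda_j}\,\Gamma^{-1/2}Az_j$. Then $y=B\xi+\eta$ and $\Sigma=BB^*$, and the $\xi_j,\eta_k$ are independent standard normals. With $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^J$, put
$$V=(\zeta_1v_1,\dots,\zeta_Jv_J),\qquad b=V\mathbf 1,\qquad \Pi=I-\mathbf 1\mathbf 1^\top/J,$$
$$S=VV^\top,\qquad \hat S=V\Pi V^\top=S-bb^\top/J.$$
We use the rescaled time $T=2t/J$ and the quantities
$$Q=(I+T\hat S)^{-1/2},\qquad g_T(\sigma)=\frac{1-(1+T\sigma)^{-1/2}}{\sigma},\qquad \vartheta=\Gamma^{-1/2}(A\bar u(t)-y^\dagger),$$
where $g_T(0)=T/2$. Finally, let $\langle f\rangle_T=\frac2\pi\int_0^{\pi/2}f(T\sin^2\phi)\,\mathrm d\phi$. This is an average of $f(s)$ over $0\le s\le T$.

Formula (2) below is the known solution of the flow; see [4] and [7, Theorem 4.2]. The averaging comes from the classical resolvent integral for an inverse square root, which is applied to square-root filters in [2].

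**Lemma 2.1.** *We have $\bar u(t)=\sum_jw_ju^{(j)}(0)$, where*
$$w=\mathbf 1/J+\Pi V^\top g_T(\hat S)(y-b/J),\qquad \vartheta=-Q(y-b/J). \tag{2}$$
*Moreover $w=\langle w^s\rangle_T$, where $w^s$ minimises $|w'|^2+s|Vw'-y|^2$ subject to $\mathbf 1^\top w'=1$. For a scalar $\kappa(s)$,*
$$w^s=sV^\top(y-Vw^s)+\kappa(s)\mathbf 1. \tag{3}$$
*For every $w'$ with $\mathbf 1^\top w'=1$,*
$$|w^s|^2\le|w'|^2+s|Vw'-y|^2,\qquad T|\vartheta|^2\le|w'|^2+T|Vw'-y|^2. \tag{4}$$

*Proof.* Let $U$ have columns $u^{(j)}(0)$. The operator $P=C(u)A^*\Gamma^{-1/2}$ satisfies $\dot P=-2P\Gamma^{-1/2}AP$, whose solution is $P=J^{-1}U\Pi V^\top Q^2$. The mean satisfies $\dot{\bar u}=-P\vartheta$. Since $\partial_Tg_T(\sigma)=\frac12(1+T\sigma)^{-3/2}$, differentiation verifies (2).

Substituting $w'=\mathbf 1/J+\Pi w'$ in the minimisation problem gives
$$w^s=\mathbf 1/J+s\Pi V^\top(I+s\hat S)^{-1}(y-b/J),$$
with minimum value $1/J+s|(I+s\hat S)^{-1/2}(y-b/J)|^2$. This yields (4), and (3) is the Lagrange condition. The identities
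$$\Big\langle\frac1{1+s\sigma}\Big\rangle_T=(1+T\sigma)^{-1/2},\qquad \Big\langle\frac s{1+s\sigma}\Big\rangle_T=g_T(\sigma) \tag{5}$$
show that $w=\langle w^s\rangle_T$. ∎

By (5), $g_T(\sigma)$ increases in $T$ and is at most $T/(1+T\sigma)$. We set $x_j=\zeta_jw_j$ for $j\le J$ and $x_j=0$ for $j>J$, so that
$$\|r\|^2=\sum_j\lambda_j(x_j-\xi_j)^2.$$
When different observations involve different modes, they are coupled only through $\kappa(s)$.

**Lemma 2.2.** *Suppose that each column of $B$ has at most one non-zero entry, so that $S=\operatorname{diag}(\sigma_k)$. Assume that all $\sigma_k>0$ and that $\sum_kb_k^2/\sigma_k<J$. Put*
$$\rho_k=(1+T\sigma_k)^{-1/2},\qquad \kappa_*=\frac{1+\sum_k|b_ky_k|/\sigma_k}{J-\sum_kb_k^2/\sigma_k}.$$
*Then, for all $T\ge0$,*
$$|\vartheta_k+\rho_ky_k|\le\kappa_*\rho_k|b_k|. \tag{6}$$
*If $V_{kj}\neq0$, then*
$$|w_j-V_{kj}g_T(\sigma_k)y_k|\le\kappa_*\big(1+|V_{kj}|g_T(\sigma_k)|b_k|\big)\le\kappa_*\big(1+|b_k|/\sqrt{\sigma_k}\big). \tag{7}$$
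*If $v_j=0$, then $|w_j|\le\kappa_*$.*

*Proof.* Applying $V$ to (3) gives $(y-Vw^s)_k=(y_k-\kappa(s)b_k)/(1+s\sigma_k)$. The constraint $\mathbf 1^\top w^s=1$ becomes
$$\kappa(s)\Big(J-\sum_k\frac{sb_k^2}{1+s\sigma_k}\Big)=1-\sum_k\frac{sb_ky_k}{1+s\sigma_k},$$
so $|\kappa(s)|\le\kappa_*$. Now average the formula for $y-Vw^s$ and equation (3), using (5). The last inequality in (7) follows from $|V_{kj}|\le\sqrt{\sigma_k}$ and $g_T(\sigma_k)\le1/\sigma_k$. ∎

We write $X\lesssim Y$ if, for each $\varepsilon>0$, there is a constant $C$ with $\mathbb P(X\le CY)\ge1-\varepsilon$. For a sequence of problems, this is required for all sufficiently large indices, with $C$ independent of the index. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. By Markov's inequality, a non-negative variable is $\lesssim$ its mean, or any conditional mean. We use this without comment.

A standard normal $\zeta$ has density below $1/2$. Hence, for $a>0$,
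$$\mathbb E\min(1,a\zeta^{-2})\le2\sqrt a,\qquad \mathbb E(\zeta^2+a^2)^{-1}\le2/a. \tag{8}$$
Suppose that each $U_j\ge0$ is independent of the corresponding Gaussian amplitude $\zeta_j$. Then
$$\mathbb P\Big(\sum_jU_j\zeta_j^{-2}>a\Big)\le\sum_j\mathbb E\min(1,U_j\zeta_j^{-2}/a)\le\frac2{\sqrt a}\sum_j\mathbb E\sqrt{U_j},$$
and therefore
$$\sum_jU_j\zeta_j^{-2}\lesssim\Big(\sum_j\mathbb E\sqrt{U_j}\Big)^2. \tag{9}$$
In the other direction $\min_{j\le m}|\zeta_j|\lesssim1/m$, because the density is bounded below near zero.

## 3. Error Analysis

In subsection 3.1 we bound the error for every linear problem, using an a priori stopping time. In subsection 3.2 we show that no other stopping rule improves these bounds in the worst case.

### 3.1. Upper Bounds for General Linear Problems

**Theorem 3.1.** *For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that the following holds for all $A$, $C_0$ and $\Gamma$. Put $D=1+d$.*

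*(a) Assume that $J\ge CD^{3/2}$ and $\sum_{j>J}|v_j|^2\le D^{3/2}$. At time $t=J\sqrt D/2$ the KL ensemble satisfies, with probability at least $1-\varepsilon$,*
$$\|r(t)\|^2\le CD^2\mathcal R,\qquad \|Ar(t)\|_\Gamma^2\le CD^{3/2}.$$

*(b) Assume that $J\ge CD$ and $\|\sum_{j>J}v_jv_j^\top\|\le1$. At time $t=J/2$ the sign ensemble satisfies, with probability at least $1-\varepsilon$,*
$$\|r(t)\|^2\le C\mathcal R,\qquad \|Ar(t)\|_\Gamma^2\le Cd.$$

Since $\sum_j|v_j|^2<\infty$, the assumptions hold for all sufficiently large $J$.

*Proof.* We have $T=\sqrt D$ in (a) and $T=1$ in (b).

*Step 1: the effect of centring.* The map $X\mapsto\operatorname{tr}X(I+X)^{-1}$ is concave and increasing on positive semidefinite matrices, and $\mathbb ES\preceq\Sigma$. Hence, for any $T\ge1$,
$$\mathbb E\operatorname{tr}TS(I+TS)^{-1}\le Td. \tag{10}$$
Let $\beta=(T/J)\,b^\top(I+TS)^{-1}b$. Then $I+T\hat S\succeq(1-\beta)(I+TS)$. Given the moduli $|\zeta_j|$, the matrix $S$ is fixed and $bb^\top$ has mean $S$. Thus $\mathbb E\beta\le Td/J$, and for large $C$ we have $\beta\le1/2$ with probability at least $1-\varepsilon/2$. We work on this event, which depends only on $\zeta$. On it,
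$$Q^2\preceq2(I+TS)^{-1},\qquad |Qb/J|^2\le\frac{2\beta}{TJ}\le1. \tag{11}$$

*Step 2: the effect of small amplitudes.* We claim that, in case (a),
$$\operatorname{tr}Q\Sigma Q\lesssim D^{3/2}. \tag{12}$$
We use the leave-one-out argument familiar from random matrix theory. For $j\le J$ let
$$p_j=v_j^\top(I+S-\zeta_j^2v_jv_j^\top)^{-1}v_j,$$
which is independent of $\zeta_j$. The Sherman–Morrison formula gives
$$\operatorname{tr}S(I+S)^{-1}=\sum_{j\le J}\frac{\zeta_j^2p_j}{1+\zeta_j^2p_j}\ge\frac12\sum_{j\le J}\min(1,p_j)\,1_{\{|\zeta_j|\ge1\}}.$$
As $\mathbb P(|\zeta_j|\ge1)>1/4$, inequality (10) with $T=1$ implies $\sum_j\mathbb E\min(1,p_j)\le8d$. For $T\ge1$ the same formula gives
$$v_j^\top(I+TS)^{-1}v_j\le\frac{p_j}{1+T\zeta_j^2p_j}\le\min(1,p_j)+\frac{1_{\{p_j>1\}}}{T\zeta_j^2}.$$
By (9), the sum over $j\le J$ is $\lesssim d+d^2/T$. The sum over $j>J$ of the left-hand side is at most $D^{3/2}$ by assumption. Together with (11), this proves (12).

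*Step 3: the mapped residual in case (a).* By (2),
$$\Gamma^{-1/2}Ar=\vartheta+\eta=(I-Q)\eta-QB\xi+Qb/J.$$
Its mean square given $\zeta$ is $\operatorname{tr}(I-Q)^2+\operatorname{tr}Q\Sigma Q+|Qb/J|^2$. Moreover
$$(I-Q)^2\preceq I-Q^2\preceq TS(I+TS)^{-1}.$$
Thus (10)–(12) give $\|Ar\|_\Gamma^2\lesssim D^{3/2}$.

*Step 4: the residual.* We compare the ensemble estimate with the posterior mean under an auxiliary prior, and then return to the true prior. Such comparisons are familiar from kriging with a misspecified covariance [13].

Define $L:\ell^2\to\mathcal X$ and $Z:\mathbb R^J\to\ell^2$ by
$$Lx=\sum_j\sqrt{\lambda_j}x_jz_j,\qquad Zw=(\zeta_1w_1,\dots,\zeta_Jw_J,0,\dots).$$
Put $H=TZ\Pi Z^*$, so that $BHB^*=T\hat S$ and $\mathbb EH\preceq TI$. If $\xi$ had covariance $H$, a linear estimator $LFy$ would have risk
$$\mathcal E_H(F)=\operatorname{tr}L\big[(I-FB)H(I-FB)^*+FF^*\big]L^*.$$
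The true posterior mean is $LG_0y$, where $G_0=B^*(I+\Sigma)^{-1}$. Since $\mathcal E_I(G_0)=\mathcal R$, we have $\mathbb E\,\mathcal E_H(G_0)\le T\mathcal R$.

The gain in (2) is $G=Z\Pi V^\top g_T(\hat S)=HB^*g_1(BHB^*)$. With $\Lambda=H^{1/2}B^*BH^{1/2}$,
$$(I-GB)H^{1/2}=H^{1/2}(I+\Lambda)^{-1/2},\qquad GG^*=H^{1/2}\Lambda g_1(\Lambda)^2H^{1/2}.$$
Now $\sigma g_1(\sigma)^2\le(1+\sigma)^{-1}$, and $H^{1/2}(I+\Lambda)^{-1}H^{1/2}$ is the posterior covariance under the auxiliary prior. Therefore
$$\mathcal E_H(G)\le2\min_F\mathcal E_H(F)\le2\mathcal E_H(G_0).$$
Under that prior, $y$ has covariance $Q^{-2}$. The mean square difference of the two estimators is consequently
$$\mathcal D:=\|L(G-G_0)Q^{-1}\|_{\rm HS}^2\le2\mathcal E_H(G)+2\mathcal E_H(G_0)\le6\mathcal E_H(G_0)\lesssim T\mathcal R.$$

Under the true prior, (2) gives
$$\bar u-u_{\rm B}=L(I-G_0B)Z\mathbf 1/J+L(G-G_0)(y-b/J).$$
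The first term has mean square at most $\mathcal R/J^2$. Given $\zeta$, the second has mean square at most
$$\mathcal D\,\big\|Q(I+\Sigma+bb^\top/J^2)Q\big\|\le\mathcal D\,(2+\|Q\Sigma Q\|).$$
It follows that
$$\|r\|^2\lesssim T\mathcal R\,(2+\|Q\Sigma Q\|). \tag{13}$$
With (12), this proves (a).

In case (b) we have $S=\sum_{j\le J}v_jv_j^\top$, so $\Sigma\preceq I+S\preceq2Q^{-2}$. Then (13) gives $\|r\|^2\lesssim\mathcal R$. Step 4 applies equally with $B$ in place of $L$ and $d$ in place of $\mathcal R$, which gives the remaining bound. ∎

### 3.2. Lower Bounds for Arbitrary Stopping Criteria

In the next theorem, all ensemble sizes use the same sequence $\zeta_1,\zeta_2,\dots$, and the infima are taken for each realisation. The result therefore covers every rule for selecting $J$ and $t$, including rules that use the truth.

**Theorem 3.2.** *Consider the KL ensemble.*

*(a) There is a sequence of linear problems with $d\to\infty$, $\operatorname{tr}C_0\asymp1$ and $\mathcal R\asymp d^{-2}$, for which*
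$$\inf_{J\ge1}\ \inf_{t\ge0}\|r(t)\|^2\gtrsim1\asymp d^2\mathcal R.$$

*(b) For every $C_0$ there is a sequence of linear problems with $d\to\infty$, for which*
$$\inf_{J\ge1}\ \inf_{t\ge0}\|Ar(t)\|_\Gamma^2\gtrsim d^{3/2}.$$

*Proof.* In both parts we take $\Gamma=I$ and prescribe a matrix $B$ with finitely many non-zero columns. This defines a bounded operator $A$ through $Az_j=\lambda_j^{-1/2}v_j$. The problems are indexed by an integer $m\ge2$.

**(a)** Let $(\lambda_1,\lambda_2,\lambda_3)=(3,2,1)$ and $\lambda_j=2^{4-j}m^{-2}$ for $j\ge4$. Put $n=m+5$. Let $\nu_1=1$, $\nu_5=m$, $\nu_6=\dots=\nu_n=1$, and $\nu_j=0$ otherwise. There are $K=m+3$ observations, labelled by $j\in\{2,3,5,6,\dots,n\}$:
$$y_j=m\xi_j+\eta_j\quad(j=2,3),\qquad y_j=M_j(\xi_j-\nu_j\xi_1)+\eta_j\quad(5\le j\le n).$$
Here $M_j=M$ for $j<n$ and $M_n=M^2$, with $M\ge1$ chosen below. Note that $B\nu=0$ and $v_4=0$.

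Observation 5 determines $\xi_1$ to accuracy $1/m$, while each of the last $m$ observations determines it only to order one. The ensemble will trust one of these $m$ observations about as much as observation 5. Modes 2 and 3 rule out early stopping, and the last observation rules out small ensembles.

The columns of $B$ that share a label with an observation form a diagonal matrix with entries at least 1. Hence $\Sigma\succeq I$ and $K/2\le d\le K$. Estimating $(\xi_1,\xi_2,\xi_3)$ by $(-y_5/M,\,y_2,\,y_3)/m$, and all other coefficients by zero, shows that $\mathcal R\le11m^{-2}$. Also $\mathcal R\ge\lambda_4=m^{-2}$.

*Case 1: $J\le3$.* If $J\le2$, then $\|r\|\ge|\xi_3|$. If $J=3$, the constraint $\sum_{j\le3}x_j/\zeta_j=1$ gives
$$\|r\|\ge\Big|1-\sum_{j\le3}\xi_j/\zeta_j\Big|\Big(\sum_{j\le3}\zeta_j^{-2}\Big)^{-1/2}.$$
Both bounds are almost surely positive, and their laws do not depend on $m$.

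For $J\ge4$ we use (4). Below, $Y$ denotes almost surely finite random variables that may depend on $m$, but not on $M$, $J$ or $t$. Only finitely many occur, so we can choose $M=M(m)$ such that $YM^{-1/2}\to0$ in probability for each of them.

We define a comparison vector $w'$ as follows. In both cases $w'_4$ is chosen to make $\mathbf 1^\top w'=1$, and unspecified entries are zero.

- If $J\ge n$, take $w_j'=\xi_j/\zeta_j$ for $j\le n$, $j\ne4$. Then $|w'|\le Y$ and $|Vw'-y|=|\eta|\le Y$.
- If $4\le J<n$, take $w_1'=(\xi_1-\xi_n)/\zeta_1$. Then $(Vw'-y)_n=-\eta_n$, so $|w'|\le Y$ and $|Vw'-y|\le YM$.

*Case 2: $J\ge4$ and $T\le1/M$.* By (4), $|w^s|\le YM^{1/2}$ for $s\le T$. For $j=2,3$, equation (3) gives
$$|w_j^s-\kappa(s)|=s\,|m\zeta_j(y_j-m\zeta_jw_j^s)|\le YM^{-1/2}.$$
Averaging yields $|w_2-w_3|\le YM^{-1/2}$. Therefore
$$\|r\|\ge\frac{|\xi_2/\zeta_2-\xi_3/\zeta_3|-YM^{-1/2}}{(\zeta_2^{-2}+\zeta_3^{-2})^{1/2}}\gtrsim1.$$

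*Case 3: $4\le J<n$ and $T>1/M$.* By (4), $|\vartheta|\le YM$. Since $x_n=0$, we have $\vartheta_n=-M^2(x_1-\xi_1+\xi_n)-\eta_n$. Hence
$$\|r\|\ge|x_1-\xi_1|\ge|\xi_n|-Y/M\gtrsim1.$$

*Case 4: $J\ge n$ and $T>1/M$.* By (4), $|\vartheta|\le YM^{1/2}$. Thus
$$|x_j-\xi_j-\nu_j(x_1-\xi_1)|\le YM^{-1/2},\qquad 5\le j\le n.$$
Averaging (3) and using $v_4=0$ shows that $w-w_4\mathbf 1$ lies in the range of $V^\top$. It is therefore orthogonal to the vector $(\nu_j/\zeta_j)_j\in\ker V$. This says that $\sum_j\nu_jx_j/\zeta_j^2=w_4\sum_j\nu_j/\zeta_j$, and so
$$\Big|\sum_j\frac{\nu_j\xi_j}{\zeta_j^2}\Big|\le|x_1-\xi_1|\sum_j\frac{\nu_j^2}{\zeta_j^2}+|w_4|\,\Big|\sum_j\frac{\nu_j}{\zeta_j}\Big|+YM^{-1/2}.$$

Given $\zeta$, the sum on the left is Gaussian with standard deviation at least $\max_{6\le j\le n}\zeta_j^{-2}\gtrsim m^2$. On the right, (9) gives $\sum_j\nu_j^2/\zeta_j^2\lesssim m^2$. Conditioning on the moduli $|\zeta_j|$ then gives $|\sum_j\nu_j/\zeta_j|\lesssim m$. Finally,
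$$|x_1-\xi_1|\le\|r\|,\qquad |w_4|\le(|\xi_4|+m\|r\|)/|\zeta_4|.$$
We obtain $m^2\lesssim m^2\|r\|+m$, and hence $\|r\|\gtrsim1$.

None of the random variables in these lower bounds depends on $J$ or $t$. This proves (a).

**(b)** Leave the first $m^6$ modes unobserved. Observe the next $K=m^3+m^2$ modes directly, as $y_k=a_k\xi_k+\eta_k$. The first $m^3$ of them are *weak*, with $a_k=m^{-1/2}$. The last $m^2$ are *strong*, with $a_k=m^2$. All later modes are unobserved. Then $d\asymp m^2$, and we must show that $\|Ar\|_\Gamma^2\gtrsim m^3$.

Put $n=m^6+K$. If $J<n$, then $\|Ar\|_\Gamma\ge m^2|\xi_n|$, which suffices.

If $J\ge n$, Lemma 2.2 applies with $b_k=a_k\zeta_k$ and $\sigma_k=b_k^2$. By Cauchy–Schwarz and (9),
$$\kappa_*\le m^{-6}\Big[1+\Big(\sum_ky_k^2/a_k^2\Big)^{1/2}\Big(\sum_k\zeta_k^{-2}\Big)^{1/2}\Big]\lesssim m^{-6}\,m^2\,m^3.$$
So, with probability tending to one, $\kappa_*\le1$ for all $J\ge n$. On this event (6) gives
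$$\big|(Ar)_k-(1-\rho_k)\eta_k+\rho_ka_k\xi_k\big|\le\rho_ka_k|\zeta_k|. \tag{14}$$

Suppose that $T\le m$, and let $k$ be the strong mode with the smallest $|\zeta_k|$. Then $|\zeta_k|\lesssim m^{-2}$, while $\xi_k$ and $\eta_k$ are standard normal. Since $\rho_ka_k\ge m^2(1+m^5\zeta_k^2)^{-1/2}\gtrsim m^{3/2}$, inequality (14) yields
$$|(Ar)_k|\ge\rho_ka_k(|\xi_k|-|\zeta_k|)-|\eta_k|\gtrsim m^{3/2}.$$

Suppose that $T>m$. By the law of large numbers, $\gtrsim m^3$ weak modes satisfy $1\le|\zeta_k|\le2$ and $|\xi_k|\le1\le|\eta_k|$. For each of them $\rho_k\le2^{-1/2}$, and (14) gives
$$|(Ar)_k|\ge1-2^{-1/2}-3m^{-1/2}.$$
Again $\|Ar\|_\Gamma^2\gtrsim m^3$, uniformly in $J$ and $t$. ∎

Both powers of $d$ in Theorem 3.1(a) are therefore sharp. In example (a) the Bayes risk tends to zero, yet the squared error of the KL ensemble is never of smaller order than that of the prior mean.

## 4. The Elliptic Test Problem

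The preceding examples were designed to be difficult. We now show that a polynomial loss also occurs for the test problem of [12]. Let $\mathcal X=L^2(0,\pi)$ and $N=K+1$, and define $A$ by
$$-p''+p=u\ \text{ in }(0,\pi),\qquad p(0)=p(\pi)=0,\qquad Au=\big(p(k\pi/N)\big)_{k=1}^K.$$
The equispaced points are printed as $k/2^4$ in [12]. We spread them over the whole interval, as in [5, Section 5.2], and our proof uses this choice.

Take $\Gamma=\gamma I$ and $C_0=10(-\Delta)^{-\alpha}$ with Dirichlet boundary conditions. Then $z_j=\sqrt{2/\pi}\sin(j\,\cdot)$ and $\lambda_j=10j^{-2\alpha}$. The prior in [12] has $\alpha=1$. The discrepancy principle proposed there stops at
$$t_\tau=\inf\big\{t\ge0:\ |A\bar u(t)-y^\dagger|\le\tau\sqrt{\operatorname{tr}\Gamma}\big\}.$$

On the grid, each low mode is indistinguishable from its high-frequency aliases. The leakage of a signal into its aliases is known from minimum-norm interpolation [9]. Here it is amplified by the smallest amplitudes.

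**Theorem 4.1.** *Fix $1/2<\alpha<3$ and $\tau>1$. Let $K\to\infty$, with $J\ge3(K+1)$ and $0<\gamma\le K^{-3-2\alpha}$. Then $\mathcal R\asymp K^{1-2\alpha}$, and $t_\tau$ is almost surely finite for both ensembles. The following hold with constants independent of $J$ and $\gamma$.*

*(i) For the KL ensemble, simultaneously for all $t\ge t_\tau$,*
$$\|r(t)\|^2\asymp K^{-2(\alpha^2+2\alpha-2)/(\alpha+3)}.$$

*(ii) For the KL ensemble,*
$$\inf_{t\ge0}\|r(t)\|^2\asymp K^{(1-2\alpha)\theta},\qquad \theta=\frac{4\alpha+12}{4\alpha+13}.$$

*(iii) For the sign ensemble, $\sup_{t\ge t_\tau}\|r(t)\|^2\lesssim K^{1-2\alpha}$.*

*Proof.* Constants $c,C>0$ depend only on $\alpha$ and $\tau$.

*Step 1: reduction to Lemma 2.2.* The vectors $f_k=\sqrt{2/N}\,(\sin(ik\pi/N))_{i=1}^K$, for $1\le k\le K$, form an orthonormal basis of $\mathbb R^K$. We work in this basis. Put
$$q=\alpha+2,\qquad a_j=\frac{j^{-\alpha}}{1+j^2}\asymp j^{-q},\qquad \delta^2=\frac{\pi\gamma}{10N}\le CN^{-2q}.$$
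Then $v_j=\pm\delta^{-1}a_jf_k$ if $j\equiv\pm k\pmod{2N}$, and $v_j=0$ if $N$ divides $j$. The aliases of $k$ form the set
$$I_k=\{2N-k,\ 2N+k,\ 4N-k,\dots\},$$
whose $i$th element lies between $iN$ and $(i+1)N$. The first two belong to the ensemble, since $J\ge3N$.

Almost surely $V$ is onto. As $v_N=0$, so is $V\Pi$, and thus $\hat S$ is invertible. By (2), $|\vartheta|$ decreases to zero, so $t_\tau<\infty$.

From now on we multiply $V,y,\eta,\vartheta$ by $\delta$ and divide $T$ by $\delta^2$. This leaves $w$, $\kappa_*$ and the statements (6) and (7) unchanged. Now the non-zero entries of $V$ are $\pm a_j\zeta_j$, and $\eta_k\sim\mathcal N(0,\delta^2)$. The $y_k$ are independent centred Gaussians of variance $\asymp k^{-2q}$, independent of $\zeta$. For $t\ge t_\tau$,
$$|\vartheta|^2\le\tau^2K\delta^2\le CN^{1-2q}. \tag{15}$$

For $1\le m\le N$ define
$$\ell=\ell(m)=m^{q/(q+1)},\qquad \Psi(m)=N^{-2\alpha}(m/N)^{2q}\ell^2,$$
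so that $\ell^{q+1}=m^q$. The rate in (i) is that of $\Psi(N)$. The rate in (ii) is that of $\Psi(m_0)=m_0^{1-2\alpha}$, where $m_0=N^\theta$. Both are at least $N^{1-2\alpha}$.

*Step 2: the multiplier is bounded.* Given the moduli $|\zeta_j|$, each $b_k$ is a sum with independent signs and variance $\sigma_k$. The variables $h_k=b_k^2/\sigma_k$ are independent, with conditional mean 1 and second moment at most 3. By Chebyshev's inequality, $J-\sum_kh_k\ge N$ with probability tending to one.

With $\chi_k^2=\zeta_{2N-k}^2+\zeta_{2N+k}^2$, we have
$$\sigma_k\ge ck^{-2q}\big(\zeta_k^2+(k/N)^{2q}\chi_k^2\big). \tag{16}$$
Bounding this sum below by a weighted geometric mean gives
$$\mathbb E\frac{|b_ky_k|}{\sigma_k}\le\mathbb E|y_k|\;\mathbb E\sigma_k^{-1/2}\le C(N/k)^{1/2}\,\mathbb E|\zeta_k|^{-1+1/(2q)}\;\mathbb E\chi_k^{-1/(2q)}.$$
The last two expectations are finite, so the sum over $k$ is $O(N)$. Thus $\kappa_*\lesssim1$ for both ensembles.

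*Step 3: an error bound for all times.* Let $r_j=\sqrt{\lambda_j}(x_j-\xi_j)$. The $k$th observation gives
$$\vartheta_k+\eta_k=10^{-1/2}\sum_{j\in\{k\}\cup I_k}\frac{\pm r_j}{1+j^2}.$$
Solve for $r_k$ and apply Cauchy–Schwarz, using $\sum_{j\in I_k}(k/j)^4\le C$. Summing over $k$ gives
$$\|r\|^2\le C\sum_{k\le K}k^4(\vartheta_k^2+\eta_k^2)+C\sum_{j\ge N}\lambda_j(\xi_j^2+x_j^2). \tag{17}$$
The terms containing $\eta$ and $\xi$ have mean $O(N^{1-2\alpha})$.

Inequality (17) holds for any coefficients $x$ and their misfit. Taking $x_k=y_k/a_k$ for $k\le K$, and $x_j=0$ otherwise, shows that $\mathcal R\le CN^{1-2\alpha}$. Conversely, $u_{\rm B}$ lies in a fixed $K$-dimensional subspace, so $\mathcal R\ge\sum_{j>K}\lambda_j\ge cN^{1-2\alpha}$.

For the ensemble mean, we insert the bounds on $w_j$ from Lemma 2.2 into (17). Since $\kappa_*\lesssim1$ and $\mathbb E[\zeta_j^2h_k]=1$, we obtain, simultaneously for all $T$,
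$$\|r\|^2\lesssim N^{1-2\alpha}+\sum_kk^4\vartheta_k^2+W(T), \tag{18}$$
where
$$W(T)=\sum_ky_k^2\,g_T(\sigma_k)^2\sum_{j\in I_k,\ j\le J}\lambda_ja_j^2\zeta_j^4.$$
For $t\ge t_\tau$, the middle term in (18) is $O(N^{1-2\alpha})$ by (15). From $g_T(\sigma_k)\le1/\sigma_k$ and $a_j^2\zeta_j^2\le\sigma_k$ we also get
$$\sup_TW(T)\le\sum_k\frac{y_k^2}{\sigma_k}\sum_{j\in I_k}\lambda_j\zeta_j^2. \tag{19}$$
For the sign ensemble $\sigma_k\ge a_k^2$, so the right-hand side has mean $O(N^{1-2\alpha})$. This proves (iii). In the remaining steps the amplitudes are Gaussian.

*Step 4: the upper bounds in (i) and (ii).* Let $(U_k,\Theta_k)$ be positive variables, independent of $\zeta_k$, with $\mathbb EU_k+\mathbb E(U_k/\Theta_k)\le C$. We claim that
$$\sum_{k\le K}\frac{U_k}{\zeta_k^2+\Theta_k^2(k/m)^{2q}}\lesssim\ell^2. \tag{20}$$
For the terms with $k\le\ell$ this follows from (9). By (8), the remaining terms have total mean at most
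$$C\sum_{k>\ell}(m/k)^q\le Cm^q\ell^{1-q}=C\ell^2.$$

Apply (20) with $m=N$, $\Theta_k=\chi_k$ and
$$U_k=k^{2q}y_k^2\,N^{2\alpha}\sum_{j\in I_k}\lambda_j\zeta_j^2.$$
The moment conditions hold because $\mathbb E\chi_k$ and $\mathbb E\chi_k^{-1}$ are finite. By (16) and (19), $\sup_TW(T)\lesssim\Psi(N)$. This proves the upper bound in (i).

Next take $m=m_0$ and $T=m^{2q}$. Then
$$g_T(\sigma_k)^2\le\frac{T^2}{1+T\sigma_k}\le\frac{Cm^{2q}k^{2q}}{\zeta_k^2+(k/m)^{2q}}.$$
Applying (20) with $\Theta_k=1$ and
$$U_k=k^{2q}y_k^2\,N^{2\alpha+2q}\sum_{j\in I_k}\lambda_ja_j^2\zeta_j^4$$
gives $W(T)\lesssim\Psi(m)$. For the misfit, (8) and conditioning on the moduli give
$$\mathbb E\rho_k^2y_k^2\le Ck^{-2q}\min\{1,(k/m)^q\},\qquad \mathbb E\rho_k^2b_k^2=\mathbb E\frac{\sigma_k}{1+T\sigma_k}\le C\min\{k^{-2q},m^{-2q}\}.$$
By (6) and $1/2<\alpha<3$,
$$\sum_kk^4\vartheta_k^2\lesssim\sum_kk^{-2\alpha}\min\{1,(k/m)^q\}\le Cm^{1-2\alpha}.$$
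With (18), this proves the upper bound in (ii).

*Step 5: late stopping excites an alias.* Let $m\in\{m_0,N\}$. For large $N$ we have $2\ell\le K$. Let $k$ minimise $|\zeta_k|$ over $\ell\le k\le2\ell$, and put $k'=2N-k$. Then $|\zeta_k|\lesssim1/\ell$. The index $k$ is independent of $\xi$, $\eta$ and $(\zeta_j)_{j>N}$. Therefore $|\zeta_{k'}|\gtrsim1$, $|\xi_{k'}|\lesssim1$, and
$$|y_k|\gtrsim\ell^{-q}=\ell m^{-q},\qquad \sum_j|V_{kj}|\lesssim\ell^{-q-1}+N^{-q}\le2m^{-q}.$$
In particular $\sigma_k\lesssim m^{-2q}$ and $|b_k|\lesssim m^{-q}$. Since $\ell\to\infty$,
$$|y_k|-\kappa_*|b_k|\gtrsim\ell m^{-q}. \tag{21}$$

For all $T\ge m^{2q}$ we have $g_T(\sigma_k)\ge m^{2q}g_1(m^{2q}\sigma_k)\gtrsim m^{2q}$. By (7),
$$|w_{k'}|+\kappa_*\ge|V_{kk'}|\,g_T(\sigma_k)\,(|y_k|-\kappa_*|b_k|)\gtrsim(m/N)^q\ell.$$
The right-hand side equals $(N^{2\alpha}\Psi(m))^{1/2}\ge N^{1/2}$, so $\kappa_*$ and $\xi_{k'}$ are negligible. Hence
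$$\inf_{T\ge m^{2q}}\|r\|^2\ge\inf_{T\ge m^{2q}}\lambda_{k'}(\zeta_{k'}w_{k'}-\xi_{k'})^2\gtrsim\Psi(m). \tag{22}$$

Now take $m=N$. Uniformly in $T\le N^{2q}$ we have $\rho_k\gtrsim1$, so (6) and (21) give $|\vartheta_k|\gtrsim N^{q/(q+1)-q}$. As $q/(q+1)>1/2$, this is incompatible with (15) for large $N$. Thus, with probability tending to one, $t\ge t_\tau$ implies $T>N^{2q}$. The lower bound in (i) follows from (22).

*Step 6: early stopping leaves modes unresolved.* Let $m=m_0$, so that $2m\le K$ for large $N$. Given $\varepsilon>0$, fix $C_1$ with $\mathbb P(\kappa_*\le C_1)\ge1-\varepsilon$. On this event, for $T\le m^{2q}$ and $m\le k\le2m$, inequality (7) gives
$$|x_k|\le X_k:=|\zeta_k|\big[C_1+m^{2q}a_k|\zeta_k|\,(|y_k|+C_1|b_k|)\big].$$

The events $\{|\xi_k|\ge1,\ X_k\le1/2\}$ are independent in $k$. We check that their probabilities are bounded below. The variables $m^q|y_k|$ and $m^q\sum_{j\in I_k}a_j|\zeta_j|$ have bounded means. Hence, with probability at least $1/4$, both lie below a fixed constant and $|\xi_k|\ge1$. This event is independent of $\zeta_k$, and on it $X_k\le1/2$ whenever $|\zeta_k|$ lies below a small constant depending on $C_1$.

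By Chebyshev's inequality, a fixed proportion of these events occur with probability tending to one. Each contributes at least $\lambda_k/4$ to $\|r\|^2$. So
$$\inf_{T\le m_0^{2q}}\|r\|^2\gtrsim m_0^{1-2\alpha}.$$
Together with (22) for $m=m_0$, this proves the lower bound in (ii). ∎

**Corollary 4.2.** *Consider the KL ensemble under the assumptions of Theorem 4.1. If $\alpha=1$, then*
$$\mathcal R\asymp K^{-1},\qquad \inf_{t\ge0}\|r(t)\|^2\asymp K^{-16/17},\qquad \|r(t_\tau)\|^2\asymp K^{-1/2}.$$
*For $1/2<\alpha<3$, the error $\|r(t_\tau)\|$ tends to zero in probability if and only if $\alpha>\sqrt3-1$. It tends to infinity in probability if $\alpha<\sqrt3-1$.*

The same conclusions hold for the weighted discrepancy principle of Blanchard and Mathé [3], whose use is discussed in [12]. With $\mathcal A=\Gamma^{-1/2}A$, a fixed $\lambda>0$, and $\vartheta$ as in Section 2, this rule stops when
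$$\|(\lambda+\mathcal A^*\mathcal A)^{-1/2}\mathcal A^*\vartheta\|^2\le\tau^2\operatorname{tr}\big[(\lambda+\mathcal A^*\mathcal A)^{-1}\mathcal A^*\mathcal A\big].$$
By Step 1, the eigenvalues of $\mathcal A\mathcal A^*$ are at least $N/(\pi\gamma(1+N^2)^2)$, which exceeds $\lambda$ for large $K$. The stopping inequality then implies $|\vartheta|^2\le2\tau^2K$. The rule therefore stops at a time $t\ge t_{\sqrt2\tau}$, and Theorem 4.1(i) applies.

Stronger overfitting is reported in [12] for $J=50$ than for $J=5$, and is attributed to high modes fitting the noise. Step 5 exhibits a second mechanism, in which a high mode fits the *signal* of a low mode. This mechanism persists however small the noise is. The noise level in those experiments lies above the range of Theorem 4.1, so we do not claim that it explains the reported figures.

## 5. Conclusions

For linear problems with a truth drawn from the prior, the Gaussian amplitudes in the KL ensemble limit the accuracy of ensemble Kalman inversion. The worst-case loss against the Bayes risk has order $d^2$ in the squared error and $d^{1/2}$ in the squared mapped residual. An a priori stopping time attains both orders for large ensembles, and no selection of ensemble size or stopping time improves them. For the elliptic test problem with a large ensemble and small noise, the discrepancy principle halves the convergence exponent when $\alpha=1$ and is inconsistent when $1/2<\alpha\le\sqrt3-1$.

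Replacing the amplitudes by their signs changes neither the linear span of the ensemble nor its size. Under the conditions of Theorems 3.1(b) and 4.1(iii), it restores the order of the Bayes risk. Our analysis is confined to the unperturbed continuous time flow. We have not determined how much of the loss remains with perturbed observations, inflation or localisation.
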